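# An elementary derivation of the finite-dimensional filters for Littlewood's software reliability model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledoux used the innovations method to obtain filters for the state, the sojourn times and the transition counts of Littlewood's model. We derive all of them by one computation, without stochastic calculus. Summing the likelihood over the hidden paths gives a product of matrices. Each filter is a normalized derivative of this product, and its equation is the quotient rule. The proof holds for every Markovian arrival process with finitely many hidden states, including those whose intensity can vanish. One of Ledoux's four equations lacks a term as printed. We restore the term and show by an example that it is needed.

**Keywords:** Filtering, Hidden Markov process, Markovian arrival process, Bayes' formula.

## 1 Introduction

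Fitting an architecture-based reliability model to failure data requires estimates of what the software did between failures. In the model of [Littlewood, 1975]:

- the active module $X_t$ is a Markov chain on $\{e_1,\dots,e_n\}$ with generator $Q$, where $Q(j,i)$ is the rate from $e_i$ to $e_j$;
- module $e_i$ fails at rate $\mu(i)$ while it is active;
- a transfer of control from $e_i$ to $e_j$ causes a failure with probability $\mu(j,i)$;
- only the number $N_t$ of failures in $[0,t]$ is observed.

Put $D_1(i,i):=\mu(i)$, $D_1(j,i):=Q(j,i)\mu(j,i)$ for $j\ne i$, and $D_0:=Q-D_1$. The pair $(N,X)$ is then a Markov chain. From $(m,e_i)$ it moves to $(m,e_j)$, $j\neq i$, at rate $D_0(j,i)$, and to $(m+1,e_j)$ at rate $D_1(j,i)$. We shall only use that

$$D_1\ge 0,\qquad D_0(j,i)\ge0\ \ (j\ne i),\qquad \text{the columns of } Q=D_0+D_1 \text{ sum to } 0. \tag{1}$$

Thus $N$ may be any Markovian arrival process with $n$ hidden states.

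Theorem 1 of [Ledoux, 2005] gives the four filters needed to run the filter-based EM-algorithm of [Elliott *et al.*, 1995] on this model. Its proof uses semimartingale integration by parts, optional projections, the martingale representation theorem and the uniqueness of the decomposition of a special semimartingale. It is written out for the sojourn times. The state filter is quoted from [Gravereaux and Ledoux, 2004], and the two other proofs are omitted. The filters are developed further in [Ledoux, 2007]. The other usual method is a change of probability measure; see [Elliott and Malcolm, 2008] for the Markov-modulated Poisson process.

The aim of this paper is to prove the four equations together, starting from the exponential holding times of the chain. We need no martingale theory, no change of measure, no time discretization and no previously known filter.

The ingredients have a history. The matrix-product formula for the state filter goes back to [Rudemo, 1973], and [Confortola and Fuhrman, 2010] prove a state filter of this kind by time discretization. The same products underlie the forward-backward formulas of [Rydén, 1996] and [Mark and Ephraim, 2011], where each type of statistic has its own computation. Estimating a statistic jointly with $X_t$ is the device used in [Elliott *et al.*, 1995]. Obtaining EM filters by differentiating a conditional generating function is the method of [Charalambous *et al.*, 2003] for diffusion models, and is closely related to Fisher's identity [Cappé *et al.*, 2005]. Expressing generating functions through modified rate matrices is also standard [Minin and Suchard, 2008; Chetrite and Touchette, 2015]. Our contribution is to combine these ideas into a short and complete proof of Ledoux's theorem.

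## 2 Finite-dimensional filters

**Main notation and convention**

- The states $e_i$ are the canonical column vectors of $\mathbb R^n$, and $\mathbf 1:=\sum_i e_i$. Inequalities between vectors or matrices are entrywise.
- We have $N_0=0$, and the law $x_0=\mathbb E[X_0]$ of $X_0$ is arbitrary.
- The failure times are $T_1<T_2<\cdots$, and $(\mathbb F^N_t)$ is the completed filtration generated by $N$.
- $\widehat Y_t$ is the right-continuous version of $\mathbb E[Y_t\mid\mathbb F^N_t]$. The proof constructs this version for each process considered.
- Integrals in time are pathwise Stieltjes integrals over $(0,t]$, and $0/0:=0$.

### 2.1 Basic material on the observed/hidden processes

Say that a jump of $(N,X)$ has type $1$ if it is a failure, and type $0$ otherwise. Let $\mathcal L^{k,ji}_t$ count the jumps of type $k$ from $e_i$ to $e_j$ in $(0,t]$. For $j\ne i$, the number of jumps of $X$ from $e_i$ to $e_j$ is $N^{X,ji}_t:=\mathcal L^{0,ji}_t+\mathcal L^{1,ji}_t$. The time spent in $e_i$ is $\mathcal O^{(i)}_t:=\int_0^t\langle X_s,e_i\rangle\,ds$. These variables are integrable because the rates are bounded.

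Let $\Lambda$ be the diagonal part of $D_0$, and put $R_0:=D_0-\Lambda$, $R_1:=D_1$. A path on $[0,t]$ is described by its jump times $s_1<\dots<s_\nu$, their types $k_1,\dots,k_\nu$ and the successive states $e_{i_0},\dots,e_{i_\nu}$. The holding time in $(m,e_i)$ is exponential with rate $-\Lambda(i,i)$, and the next jump is chosen in proportion to its rate. So the path has the usual density

$$L_t(D_0,D_1):=x_0(i_0)\prod_{l=1}^{\nu}R_{k_l}(i_l,i_{l-1})\prod_{l=0}^{\nu}e^{(s_{l+1}-s_l)\Lambda(i_l,i_l)},\qquad s_0:=0,\ \ s_{\nu+1}:=t, \tag{2}$$

with respect to Lebesgue measure in the times and counting measure in the other variables.

We also use the following expansion, valid for any square matrices $\Lambda,R$ of the same size and any $h\ge0$:

$$e^{h(\Lambda+R)}=e^{h\Lambda}+\sum_{\nu\ge1}\int_{0<s_1<\dots<s_\nu<h}e^{(h-s_\nu)\Lambda}R\cdots R\,e^{(s_2-s_1)\Lambda}R\,e^{s_1\Lambda}\,ds_1\cdots ds_\nu. \tag{3}$$

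To get it, iterate the variation of constants formula $e^{h(\Lambda+R)}=e^{h\Lambda}+\int_0^he^{(h-s)\Lambda}Re^{s(\Lambda+R)}ds$. The remainder after $\nu$ steps is $O(K^\nu/\nu!)$ for some constant $K$.

### 2.2 The statistics of the EM-algorithm

Collecting equal factors in (2) gives

$$L_t(D_0,D_1)=x_0(i_0)\prod_{i,j}D_1(j,i)^{\mathcal L^{1,ji}_t}\prod_{j\ne i}D_0(j,i)^{\mathcal L^{0,ji}_t}\prod_ie^{D_0(i,i)\mathcal O^{(i)}_t}. \tag{4}$$

The E-step therefore needs the conditional expectations of the counts and of the sojourn times. To treat them together, fix nonnegative coefficients and set

$$S_t:=c+\sum_ia_i\,\mathcal O^{(i)}_t+\sum_{j\ne i}b_0(j,i)\,\mathcal L^{0,ji}_t+\sum_{i,j}b_1(j,i)\,\mathcal L^{1,ji}_t. \tag{5}$$

For real $u$, define matrices $D_0^u,D_1^u$ by

$$D_0^u(i,i):=D_0(i,i)+ua_i,\qquad D_k^u(j,i):=e^{ub_k(j,i)}D_k(j,i)\ \text{ for all other entries}.$$

The superscript $u$ is an index, not a power. By (4),

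$$e^{uS_t}L_t(D_0,D_1)=e^{uc}L_t(D_0^u,D_1^u). \tag{6}$$

This is an algebraic identity, so it does not matter that $D_0^u+D_1^u$ need not be a generator. We write $C_k:=\partial_uD_k^u|_{u=0}$.

### 2.3 The results

**Theorem 1** *Assume (1). Put $\widehat\lambda_t:=\mathbf 1^\top D_1\widehat X_{t-}$ and $\widehat{\mathcal M}^N_t:=N_t-\int_0^t\widehat\lambda_s\,ds$. Almost surely, the following equations hold for all $t\ge0$.*

*i) State.*

$$\widehat X_t=\widehat X_0+\int_0^tQ\widehat X_{s-}\,ds+\int_0^t\frac{D_1\widehat X_{s-}-\widehat\lambda_s\widehat X_{s-}}{\widehat\lambda_s}\,d\widehat{\mathcal M}^N_s. \tag{7}$$

*ii) Jumps of $X$ from $e_i$ to $e_j$, $j\ne i$. The filter $Z:=\widehat{N^{X,ji}X}$ satisfies*

$$\begin{aligned}Z_t={}&\int_0^t\big(QZ_{s-}+Q(j,i)\langle\widehat X_{s-},e_i\rangle e_j\big)\,ds\\&+\int_0^t\frac{D_1(j,i)\langle\widehat X_{s-},e_i\rangle e_j+D_1Z_{s-}-\widehat\lambda_sZ_{s-}}{\widehat\lambda_s}\,d\widehat{\mathcal M}^N_s.\end{aligned} \tag{8}$$

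*iii) Sojourn time in $e_i$. The filter $Z:=\widehat{\mathcal O^{(i)}X}$ satisfies*

$$Z_t=\int_0^t\big(QZ_{s-}+\langle\widehat X_{s-},e_i\rangle e_i\big)\,ds+\int_0^t\frac{D_1Z_{s-}-\widehat\lambda_sZ_{s-}}{\widehat\lambda_s}\,d\widehat{\mathcal M}^N_s. \tag{9}$$

*iv) Joint transitions, for any $i,j$. The filter $Z:=\widehat{\mathcal L^{1,ji}X}$ satisfies*

$$\begin{aligned}Z_t={}&\int_0^t\big(QZ_{s-}+D_1(j,i)\langle\widehat X_{s-},e_i\rangle e_j\big)\,ds\\&+\int_0^t\frac{D_1(j,i)\langle\widehat X_{s-},e_i\rangle e_j+D_1Z_{s-}-\widehat\lambda_sZ_{s-}}{\widehat\lambda_s}\,d\widehat{\mathcal M}^N_s.\end{aligned} \tag{10}$$

*Moreover, $\widehat\lambda_s>0$ at every failure time, and each numerator vanishes whenever $\widehat\lambda_s=0$.*

**Remark 1** Equations (7), (9) and (10) are those of [Ledoux, 2005]. Equation (8) is printed there without the first term of the numerator. The two forms agree when $D_1(j,i)=0$, as for a Markov-modulated Poisson process, but in general the term is needed.

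Take $n=2$, $X_0=e_1$, $Q(2,1)=Q(1,2)=1$, $\mu(2,1)=\mu(1,2)=1$ and $\mu(1)=\mu(2)=0$. The failures are then exactly the jumps of $X$. On the event $\{N_t=0\}$, which has probability $e^{-t}$, we have $\widehat X_s=e_1$ and $\widehat{N^{X,21}X}_s=0$ for $s\le t$. The printed equation reads $0=te_2$, whereas (8) reads $0=te_2-te_2$.

**Proof.** We show that for every statistic (5), the filter $Z:=\widehat{SX}$ satisfies

$$Z_t=cx_0+\int_0^t\big(QZ_{s-}+(C_0+C_1)\widehat X_{s-}\big)\,ds+\int_0^t\frac{W_s}{\widehat\lambda_s}\,d\widehat{\mathcal M}^N_s, \tag{11}$$

where $W_s:=C_1\widehat X_{s-}+D_1Z_{s-}-\widehat\lambda_sZ_{s-}$. Since $e_je_i^\top x=\langle x,e_i\rangle e_j$, the four equations are the following cases of (11).

| Equation | $S$ | $c$ | $C_0$ | $C_1$ |
|---|---|---|---|---|
| (7) | $1$ | $1$ | $0$ | $0$ |
| (8) | $N^{X,ji}$ | $0$ | $D_0(j,i)\,e_je_i^\top$ | $D_1(j,i)\,e_je_i^\top$ |
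| (9) | $\mathcal O^{(i)}$ | $0$ | $e_ie_i^\top$ | $0$ |
| (10) | $\mathcal L^{1,ji}$ | $0$ | $0$ | $D_1(j,i)\,e_je_i^\top$ |

*Step 1: Bayes' formula.* For a list $\tau=(t_1<\dots<t_m)$ of times in $(0,t]$, put

$$q^u_t(\tau):=e^{uc}\,e^{(t-t_m)D_0^u}D_1^u\cdots D_1^u\,e^{(t_2-t_1)D_0^u}D_1^u\,e^{t_1D_0^u}x_0. \tag{12}$$

For the empty list this means $e^{uc}e^{tD_0^u}x_0$. Set

$$q_t:=q_t^0,\qquad p_t:=\mathbf 1^\top q_t,\qquad r_t:=\partial_uq^u_t|_{u=0}.$$

When $\tau$ is omitted, it is the observed list $(T_1,\dots,T_{N_t})$, which generates $\mathbb F^N_t$ up to null sets. For $u\le0$ we have $0\le D_1^u\le D_1$, and (3) gives $0\le e^{hD_0^u}\le e^{hD_0}$. Hence $0\le q^u_t(\tau)\le q_t(\tau)$.

We claim that, for $u\le 0$ and measurable $f\ge0$,

$$\mathbb E\big[f(T_1,\dots,T_{N_t})\,e^{uS_t}X_t\big]=\sum_{m\ge0}\int_{0<t_1<\dots<t_m\le t}f(\tau)\,q^u_t(\tau)\,d\tau, \tag{13}$$

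where the term $m=0$ is the value at the empty list. Indeed, multiply (2) by $e^{uS_t}X_t=e^{uS_t}e_{i_\nu}$ and sum over $i_0,\dots,i_\nu$. By (6), the result is the matrix product

$$e^{uc}\,e^{(t-s_\nu)\Lambda^u}R^u_{k_\nu}\cdots e^{(s_2-s_1)\Lambda^u}R^u_{k_1}e^{s_1\Lambda^u}x_0,$$

where $\Lambda^u,R_0^u,R_1^u$ are formed from $D_0^u,D_1^u$. Now fix the times $t_1,\dots,t_m$ of the jumps of type $1$. Each contributes a factor $D_1^u$, and they cut $[0,t]$ into $m+1$ intervals. In each interval, sum over the number of jumps of type $0$ and integrate over their times. By (3), an interval of length $h$ contributes $e^{hD_0^u}$, so we obtain (12). All terms are nonnegative, which justifies the rearrangement and proves (13).

Taking $u=0$ in (13) and adding the coordinates shows that $p_t(\cdot)$ is the density of the observed list. Hence $p_t>0$ almost surely, and (13) says that

$$\mathbb E[e^{uS_t}X_t\mid\mathbb F^N_t]=q^u_t/p_t.$$

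As $u\uparrow0$ along a sequence, $(e^{uS_t}-1)/u$ increases to $S_t$. The case $u=0$ and monotone convergence therefore give

$$\widehat X_t=q_t/p_t,\qquad Z_t=r_t/p_t. \tag{14}$$

If $q_s$ or $q_{s-}$ is zero, then (12) gives $q_t=0$ for all $t\ge s$. Since almost surely $p_t>0$ at every integer $t$, almost surely $p_s$ and $p_{s-}$ are positive for all $s$. Thus (14) defines right-continuous versions with left limits. We now work on one such path.

*Step 2: the quotient rule.* By (12), $\dot q^u_t=D_0^uq^u_t$ between failures, and $q^u_t=D_1^uq^u_{t-}$ at a failure. Between failures $q_t^u$ is smooth in $(t,u)$. Differentiating the two relations at $u=0$ gives, respectively,

$$\dot r_t=D_0r_t+C_0q_t,\qquad r_t=D_1r_{t-}+C_1q_{t-}. \tag{15}$$

Setting $u=0$ instead, adding the coordinates and using $\mathbf 1^\top D_0=-\mathbf 1^\top D_1$ gives

$$\dot p_t=-\widehat\lambda_tp_t,\qquad p_t=\widehat\lambda_tp_{t-}.$$

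In particular, $\widehat\lambda_t>0$ at a failure. The quotient $Z=r/p$ therefore satisfies

$$\begin{aligned}\dot Z_t&=D_0Z_t+C_0\widehat X_t+\widehat\lambda_tZ_t=QZ_t+(C_0+C_1)\widehat X_t-W_t&&\text{between failures},\\ Z_t-Z_{t-}&=W_t/\widehat\lambda_t&&\text{at a failure}.\end{aligned}$$

Since $Z_0=cx_0$ and $d\widehat{\mathcal M}^N_s=dN_s-\widehat\lambda_s\,ds$, this is (11), provided that $W_s=0$ whenever $\widehat\lambda_s=0$.

So suppose that $\widehat\lambda_s=0$. Then $0\le D_1^uq^u_{s-}\le D_1q_{s-}=0$ for all $u\le0$. Differentiating at $u=0$ from the left gives $0=C_1q_{s-}+D_1r_{s-}=p_{s-}W_s$, as required. $\square$

**Remark 2** The proof does not use the classical fact that $\widehat{\mathcal M}^N$ is an $\mathbb F^N$-martingale. To recover it, note that $N$ jumps at rate $\mathbf 1^\top D_1X_v$ at time $v$. For $s<t$ and $A\in\mathbb F^N_s$, conditioning on $\mathbb F^N_v$ under the integral gives

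$$\mathbb E[1_A(N_t-N_s)]=\int_s^t\mathbb E[1_A\mathbf 1^\top D_1X_v]\,dv=\mathbb E\Big[1_A\int_s^t\widehat\lambda_v\,dv\Big].$$

## 3 Conclusion

The four filters for Littlewood's model are cases of the single equation (11), which follows from Bayes' formula and the quotient rule applied to the product (12). Simultaneous jumps of $N$ and $X$ need no separate argument, and neither irreducibility nor positive failure rates are assumed. The same equation covers $\mathcal L^{0,ji}$, with $C_0=D_0(j,i)e_je_i^\top$ and $C_1=0$. The linear equations (15) for the unnormalized filters appear on the way.

Filters for general Markovian arrival processes and their linear forms are the subject of [Ledoux, 2007], whose text we were unable to consult. We claim no priority for these forms or for the corrected equation (8).
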